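\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}
\title{\bf A one-swap proof of the sharp variance bound for $2^2$ factorial designs with binary outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a randomized $2^2$ factorial design, the sampling variance of an estimated factorial effect involves the variance of the unit-level effects, which cannot be observed. For binary outcomes, \citet{Lu:2019a} stated a sharp lower bound for the latter variance, together with a criterion for equality. The existing proofs work with joint counts of the potential outcomes, and do not show that the bound is attained for all marginal counts. We give a shorter proof with a single step: if two unit-level effects differ by more than $1/2$, swapping two potential outcomes lowers the variance. The bound, the equality criterion and attainment follow together. The proof also shows that the original statement needs a correction when the average effect exceeds $1/2$ in absolute value, and it gives the exact minimum in that range as well.
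\end{abstract}

\section{Introduction}

Factorial designs let a single trial evaluate several treatments and their interactions. \citet{Dasgupta:2015} analyzed them in terms of potential outcomes \citep{Neyman:1923, Rubin:1974}, so that inference rests on the random assignment alone. The sampling variance of their estimator contains one unidentifiable term, the variance of the unit-level effects. Dropping this term makes the inference conservative, so one would like to know how small the term can be, given the marginal distributions of the potential outcomes.

For two-arm trials, this question was treated by \citet{Robins:1988} and \citet{Ding:2016} for binary outcomes, and by \citet{Aronow:2014} in general. For more arms, \citet{Gao:2024} expressed the answer as the value of a multi-marginal optimal transport problem. For $2^2$ designs with binary outcomes, \citet[Theorem 1]{Lu:2019a} gave a closed-form bound. That proof expands the variance into pairwise joint counts, separates two signs, and combines four inclusion--exclusion inequalities for each sign. The simplest proof known to us is that of \citet{Lu:2019b}, which covers $2^K$ designs. It keeps the expansion and the two signs, and replaces inclusion--exclusion by the inequality $x^2+x\ge0$ for integers, which is then translated back into joint counts. Both papers assert that the bound is attained for any marginal counts, but neither proves it.

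In this paper we start from a table of potential outcomes that minimizes the variance, and show by one swap that its unit-level effects take at most two adjacent values. No joint counts appear, and no lower bound has to be guessed and then verified. Attainment needs no separate construction, because a function on a finite set has a minimum.

The swap itself is a classical device. It appears in the proof of the Gale--Ryser theorem by \citet{Krause:1996}, and it underlies the rearrangement algorithm of \citet{Puccetti:2012}. \citet{Gao:2024} used exchanges of the same kind to control the support of an optimal coupling. It is also known that a least variable sum of Bernoulli variables with given means is supported on two consecutive integers \citep{Bernard:2017, Fontana:2024}. Up to recoding the outcomes, Theorem~\ref{thm:min} below is the finite-population form of that fact. Our contribution is to observe that the swap alone proves Lu's theorem and determines its exact range of validity. The proof relies on none of the cited results.

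Section~\ref{sec:review} sets up the notation. Section~\ref{sec:bound} recalls the original statement, presents the swap and the exact minimum, and recovers the original statement from them. Section~\ref{sec:conclusion} concludes, and Appendix~\ref{sec:proofs} contains the proofs.

\section{Randomization-based inference for $2^2$ factorial designs}\label{sec:review}

\subsection{$2^2$ factorial designs}

We follow the notation of \citet{Lu:2019a}. Two factors with levels $\pm1$ give the treatment combinations $\bm z_1=(-1,-1)$, $\bm z_2=(-1,1)$, $\bm z_3=(1,-1)$ and $\bm z_4=(1,1)$. The two main effects and the interaction correspond to the contrasts
\[
\bm h_1=(-1,-1,1,1)',\qquad \bm h_2=(-1,1,-1,1)',\qquad \bm h_3=(1,-1,-1,1)'.
\]
Throughout, we fix $l\in\{1,2,3\}$ and write $h_{lj}$ for the $j$th entry of $\bm h_l$.

\subsection{Randomization-based inference}

There are $N\ge2$ units, and unit $i$ has potential outcome $Y_i(\bm z_j)\in\{0,1\}$ under $\bm z_j$. We call the $N\times4$ array of these outcomes a \emph{table}, and its column sums $N_1,\ldots,N_4$ its \emph{margins}. Define the integers
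\[
d_i=\sum_{j=1}^4 h_{lj}Y_i(\bm z_j)\qquad(i=1,\ldots,N).
\]
The factorial effect of unit $i$ is $\tau_{il}=d_i/2\in[-1,1]$. The mean and variance of these effects are
\begin{equation}\label{eq:moments}
\bar\tau_l=\frac1{2N}\sum_{j=1}^4h_{lj}N_j,
\qquad
S^2(\bar\tau_l)=\frac1{N-1}\sum_{i=1}^N(\tau_{il}-\bar\tau_l)^2
=\frac1{N-1}\Big(\frac14\sum_{i=1}^Nd_i^2-N\bar\tau_l^2\Big).
\end{equation}
In particular, the margins determine $\bar\tau_l$.

The following background explains the interest in $S^2(\bar\tau_l)$, but is not used in the proofs. Suppose that $n_j\ge2$ units are assigned to $\bm z_j$ completely at random, where $\sum_jn_j=N$, and let $\hat p_j$ be their mean observed outcome. The estimator $\hat{\bar\tau}_l=\sum_jh_{lj}\hat p_j/2$ is unbiased, and \citep{Dasgupta:2015}
\[
\mathrm{Var}(\hat{\bar\tau}_l)=\frac14\sum_{j=1}^4\frac{S_j^2}{n_j}-\frac{S^2(\bar\tau_l)}{N},
\qquad
S_j^2=\frac{N_j(N-N_j)}{N(N-1)}.
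\]
For given margins, the largest possible sampling variance is therefore found by minimizing $S^2(\bar\tau_l)$.

\section{The sharp lower bound}\label{sec:bound}

\subsection{Background}

The bound of \citet{Lu:2019a} is
\[
S^2_{\mathrm{LB}}(\bar\tau_l)=\frac N{N-1}\max\big\{|\bar\tau_l|\,(1/2-|\bar\tau_l|),\,0\big\}.
\]
The two ``generalized monotonicity'' conditions of that paper compare, for each unit, the sum of the outcomes with $h_{lj}=1$ and the sum of those with $h_{lj}=-1$. The difference of these sums is $d_i$, and the conditions read
\begin{equation}\label{eq:mono}
d_i\in\{0,1\}\ \text{ for all } i,
\qquad\text{or}\qquad
d_i\in\{-1,0\}\ \text{ for all } i.
\end{equation}
Lu's Theorem 1, with the definition of sharpness that follows it, makes three assertions about the tables with any given margins:
\begin{itemize}
\item[(A)] \emph{Bound.} Every such table satisfies $S^2(\bar\tau_l)\ge S^2_{\mathrm{LB}}(\bar\tau_l)$.
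\item[(B)] \emph{Equality.} Such a table gives equality if and only if it satisfies \eqref{eq:mono}.
\item[(C)] \emph{Attainment.} At least one such table gives equality.
\end{itemize}
Assertions (B) and (C) cannot hold without restriction, as the next example shows.

\begin{example}
Take $N=8$ and $l=1$. If the margins are $(0,0,8,4)$, then $d_i=1+Y_i(\bm z_4)$, so four effects equal $1/2$ and four equal $1$. Every such table has $\bar\tau_1=3/4$ and $S^2(\bar\tau_1)=1/14$, whereas $S^2_{\mathrm{LB}}(\bar\tau_1)=0$. Thus (C) fails. If the margins are $(0,0,8,8)$, then every $d_i$ equals $2$. Equality holds although \eqref{eq:mono} does not, so (B) fails.
\end{example}

\subsection{The exact minimum}

Call a table \emph{level} if $|d_a-d_b|\le1$ for all units $a$ and $b$. The argument rests on one lemma.

\begin{lemma}\label{lem:swap}
If a table is not level, then swapping two suitable entries of one column strictly decreases $S^2(\bar\tau_l)$.
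\end{lemma}

A swap preserves the margins, and all level tables with the same margins have the same variance. This gives the main result.

\begin{theorem}\label{thm:min}
Fix any margins $N_1,\ldots,N_4\in\{0,\ldots,N\}$, and let $f=2\bar\tau_l-\lfloor2\bar\tau_l\rfloor$. The minimum of $S^2(\bar\tau_l)$ over the tables with these margins is
\begin{equation}\label{eq:min}
S^2_{\min}(\bar\tau_l)=\frac{N}{N-1}\cdot\frac{f(1-f)}4,
\end{equation}
and the tables that attain it are exactly the level ones.
\end{theorem}

Theorem~\ref{thm:min} yields each assertion of Lu's theorem for precisely those margins for which it is true.

\begin{corollary}\label{cor:lu}
Assertion (A) holds for all margins. Moreover:
\begin{enumerate}
\item If $|\bar\tau_l|\le1/2$, then (B) and (C) both hold.
\item If $1/2<|\bar\tau_l|<1$, then (B) holds and (C) fails. The sharp bound is instead
\[
S^2_{\min}(\bar\tau_l)=\frac N{N-1}\,(|\bar\tau_l|-1/2)(1-|\bar\tau_l|)>0 .
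\]
\item If $|\bar\tau_l|=1$, then (C) holds and (B) fails.
\end{enumerate}
\end{corollary}

The proofs are in Appendix~\ref{sec:proofs}. The following example shows the swaps at work.

\begin{example}\label{ex:swap}
Take $N=8$ and $l=1$, with two rows $(0,0,1,1)$ and six rows $(0,0,0,0)$. Then $\bar\tau_1=1/4$ and $S^2(\bar\tau_1)=3/14$. Swapping the last entries of one row of each kind produces the rows $(0,0,1,0)$ and $(0,0,0,1)$, and lowers the variance to $2/14$. A second such swap produces a level table, whose variance is $1/14=S^2_{\mathrm{LB}}(\bar\tau_1)$.
\end{example}

\subsection{The Neymanian variance estimator}

Let $\hat f=2\hat{\bar\tau}_l-\lfloor2\hat{\bar\tau}_l\rfloor$. The plug-in variance estimator corresponding to \eqref{eq:min} is
\[
\frac14\sum_{j=1}^4\frac{\hat p_j(1-\hat p_j)}{n_j-1}-\frac{\hat f(1-\hat f)}{4(N-1)}.
\]
It equals the improved Neymanian estimator of \citet{Lu:2019a} unless $1/2<|\hat{\bar\tau}_l|<1$, in which case it is smaller. The estimated effects in the two clinical trials analyzed there are well below $1/2$ in absolute value, so the correction does not affect those analyses.

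\section{Concluding remarks}\label{sec:conclusion}

We have obtained the bound, its equality cases and its attainment from a single swap. Two remarks concern the scope of the argument.

First, the proofs of Lemma~\ref{lem:swap} and Theorem~\ref{thm:min} use nothing about the design except that $h_{lj}=\pm1$. They therefore apply to $2^K$ designs, where $\tau_{il}=d_i/2^{K-1}$. The minimum becomes $Nf(1-f)/\{4^{K-1}(N-1)\}$, with $f$ the fractional part of $2^{K-1}\bar\tau_l$. This equals the bound of \citet{Lu:2019b} when $|\bar\tau_l|\le2^{1-K}$. For larger effects that bound is zero, so it is attained only when $2^{K-1}\bar\tau_l$ is an integer.

Second, sharpness refers to one factorial effect at a time. With the margins of Example~\ref{ex:swap}, a table is level for $l=2$ only if its last two columns agree, and then it is not level for $l=1$. Joint inference on several effects thus leads to a different minimization problem, which we do not address.

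\appendix

\section{Proofs of the lemma, theorem and corollary}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:swap}]
Choose units with $d_a\ge d_b+2$. Some column $j$ then has $h_{lj}Y_a(\bm z_j)>h_{lj}Y_b(\bm z_j)$, and the two sides differ by exactly one because the outcomes are binary. Swapping $Y_a(\bm z_j)$ and $Y_b(\bm z_j)$ replaces $(d_a,d_b)$ by $(d_a-1,d_b+1)$. This leaves $\bar\tau_l$ unchanged and lowers $\sum_id_i^2$ by $2(d_a-d_b-1)>0$. By \eqref{eq:moments}, it lowers $S^2(\bar\tau_l)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:min}]
In a level table, put $k=\min_id_i$. The numbers $d_i-k$ are zeros and ones, and at least one is zero. Their mean $2\bar\tau_l-k$ thus lies in $[0,1)$, so it equals $f$. Hence their variance, which is $4S^2(\bar\tau_l)$, equals $Nf(1-f)/(N-1)$. So every level table with the given margins has the value \eqref{eq:min}.

The tables with these margins form a finite non-empty set, so a minimizer exists. By Lemma~\ref{lem:swap}, every minimizer is level. The minimum is therefore \eqref{eq:min}, and exactly the level tables attain it.
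\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lu}]
Put $t=|\bar\tau_l|$. The product $f(1-f)$ is unchanged when $\bar\tau_l$ changes sign, so
\[
\frac{f(1-f)}4=
\begin{cases}
t(1/2-t), & 0\le t\le1/2,\\
(t-1/2)(1-t), & 1/2\le t\le1.
\end{cases}
\]
Thus $S^2_{\min}(\bar\tau_l)>0=S^2_{\mathrm{LB}}(\bar\tau_l)$ when $1/2<t<1$, and $S^2_{\min}(\bar\tau_l)=S^2_{\mathrm{LB}}(\bar\tau_l)$ otherwise. By Theorem~\ref{thm:min}, this settles (A) and (C).

For (B), note that \eqref{eq:mono} holds exactly when the table is level and $t\le1/2$. Indeed, \eqref{eq:mono} implies both. Conversely, in a level table each $d_i$ is the floor or the ceiling of $2\bar\tau_l$, which gives \eqref{eq:mono} when $|2\bar\tau_l|\le1$. So for $t\le1/2$, (B) is the equality statement of Theorem~\ref{thm:min}. For $t>1/2$ no table satisfies \eqref{eq:mono}, so (B) holds exactly when (C) fails.
\end{proof}

\end{document}
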